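# Componentwise Accurate Steps in Interior-Point Methods for Degenerate Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wright showed that Gaussian elimination yields useful interior-point steps for monotone linear complementarity problems with a unique, strictly complementary solution. We describe a different $O(n^3)$ solver that needs neither uniqueness nor strict complementarity and applies to all sufficient matrices. At nearly feasible points of the usual wide neighborhood, the error in each component of the Newton step is at most a multiple of unit roundoff times the same component of the iterate, however small the complementarity gap. We assume that there is no overflow or underflow, and that the roundoff is small relative to a condition number that is bounded independently of the iterate. Under assumptions of the same kind, a path-following method built on this solver tracks the exact infeasible central path of any solvable sufficient problem in fixed precision, and its gap converges Q-quadratically to zero.

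**Key words.** primal-dual interior-point methods, error analysis, degeneracy, sufficient matrices

**AMS subject classifications.** 65G50, 65F05, 90C33, 90C51

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for vectors $x$ and $y$ with
$$y=Mx+q,\qquad (x,y)\ge0,\qquad x^Ty=0. \tag{1}$$
A pair that satisfies the first two conditions is called feasible. At an iterate $(x,y)>0$, a primal-dual interior-point method obtains its step from
$$\begin{bmatrix}M&-I\\Y&X\end{bmatrix}\begin{bmatrix}u\\v\end{bmatrix}=\begin{bmatrix}r\\-XYe+\sigma\mu e\end{bmatrix}, \tag{2}$$
where $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$, $e$ is the vector of ones, $\mu=x^Ty/n$, $r=y-Mx-q$, and $\sigma\in[0,1]$. Elimination of $v$ leaves
$$(M+X^{-1}Y)u=r-y+\sigma\mu X^{-1}e. \tag{3}$$

Wright [19] analyzed Gaussian elimination on (3) for positive semidefinite $M$. He assumed that the iterates converge to a unique, strictly complementary solution $(x^*,y^*)$, that the growth factor is moderate, and that $M_{BB}$ is well conditioned, where $B=\{i: x_i^*>0\}$. With $\mathbf u$ denoting unit roundoff, his Theorems 3.3 and 3.4 say that the computed step satisfies
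$$|\hat u_i-u_i|=O(\mu+\mathbf u)\,x_i,\qquad |\hat v_i-v_i|=O(\mu+\mathbf u)\,y_i. \tag{4}$$
His Theorem 4.5 deduces fast linear convergence of $\mu$ for a method that is superlinear in exact arithmetic. On the evidence of experiments, he suggested that nonsingularity of $M_{BB}$ is indispensable.

We show that this restriction can be removed by changing the solver. For every feasible LCP with a sufficient matrix, we obtain
$$|\hat u_i-u_i|=O(\mathbf u)\,x_i,\qquad |\hat v_i-v_i|=O(\mathbf u)\,y_i \tag{5}$$
at all nearly feasible points of the wide neighborhood, provided that $\mathbf u$ is below a threshold that does not depend on $\mu$ (Theorem 3.5). No assumption is made on uniqueness, strict complementarity, growth factors, or convergence of the iterates. The pair $(u,v)$ in (5) is the exact, unregularized step for the original problem, even if storing $M$ and $q$ has destroyed the degeneracy. Section 2 states the assumptions, and Section 3 describes the solver and proves (5). Section 4 derives global and Q-quadratic convergence of the gap in fixed precision for a suitable path-following method. The examples of Section 5 show that a change of solver is needed and that the exponents in our condition number are optimal.

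Later analyses of the standard factorizations include [20, 21] for linear programming and [3, 18, 22] for nonlinear programming. In [22] the multipliers may be nonunique, but strict complementarity and $\mu\gg\mathbf u$ are assumed, and the error bound for part of the step grows like $\mathbf u/\mu$. The stable formulation in [5] is designed for nondegenerate problems, while [10] chooses the precision according to the target accuracy. A recent reformulation with bounded spectrum, which performs well in low-precision experiments, appears in [1].

The closest work in spirit is that of Vavasis [16] and Hough and Vavasis [8]. They solve the weighted least-squares problems of linear programming with forward errors independent of the weights. From them we take the ideas of ordering by weight, treating numerical dependence as exact dependence, and then scaling by the pivot weights. The use of layers comes from Vavasis and Ye [17]. For general $M$, however, (2) is not a weighted least-squares problem. Moreover, the bounds in [8, 16] involve a supremum over all weights, whereas ours involves a single chain of submatrices. We obtain it by finding the dependences in reverse order, from the smallest weight to the largest, which keeps the discarded quantities at roundoff level.

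All norms are Euclidean unless marked otherwise. Products, quotients, and inequalities of vectors are componentwise. We write $e_k$ for the $k$th unit vector, $F^\dagger$ for the pseudoinverse of $F$, and $F_{[l]}$ for its first $l$ columns. The symbol $p(\cdot)$ denotes a polynomial with absolute coefficients, which may change between occurrences. Arithmetic is binary, with no overflow or underflow. Each operation $+,-,\times,/,\sqrt{\ }$ has relative error at most $\mathbf u$, and multiplication by a power of two is exact.

## 2. Assumptions and Basic Results

Our assumption on the data is as follows.

**Assumption 1.**

(a) *$M$ is a $P_*(\kappa)$ matrix for some $\kappa\ge0$, that is,*
$$\xi^TM\xi\ge-4\kappa\sum_i\max\{\xi_i(M\xi)_i,0\}\qquad\text{for all }\xi\in\mathbb R^n. \tag{6}$$

(b) *$\|M\|\le1$ and $\|q\|\le1$, and each stored entry of $M$ and $q$ is within $\mathbf u$ of its true value.*

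The matrices in (a) are exactly the sufficient matrices [15], and $\kappa=0$ is the monotone case. The norm bounds in (b) can be arranged by scaling $x$ and $y$ by powers of two, which does not affect the form of (5). We write $G=\sqrt{1+2\kappa}$.

The next assumption, on the iterate, is needed only at the end of Section 3.

**Assumption 2.**

(a) *$(x,y)$ lies in $\mathcal N(\gamma)=\{(x,y)>0: xy\ge\gamma\mu e\}$, where $\gamma\in(0,1]$.*

(b) *Some feasible pair satisfies $(\bar x,\bar y)\le2(n+1)(x,y)$.*

Part (b) clearly holds near any solution. In fact a small residual is enough.

**Lemma 2.1.** *If (1) has a feasible pair, there is $r_*>0$, depending only on $M$ and $q$, such that Assumption 2(b) holds for all $(x,y)>0$ with $\|r\|\le r_*$.*

*Proof.* The feasible polyhedron has dimension at most $n$, and its recession directions are nonnegative. By Carathéodory's theorem, each of its points dominates $1/(n+1)$ times some vertex. Let $\zeta$ be the least positive coordinate of any vertex, or $1$ if there is none. Hoffman's bound [7] gives a constant $c>0$ such that every $(x,y)\ge0$ is within $c\|r\|$ of a feasible point. If $c\|r\|\le\zeta/(2n+2)$, then $(x,y)$ dominates $1/(2n+2)$ times a vertex. ∎

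We work with a homogeneous form of (2), in which $r$ need not be evaluated. Put
$$m=2n+1,\qquad A=[\,M\ \ {-I}\ \ q\,],\qquad z=(x,y,1),\qquad Z=\operatorname{diag}(z),\qquad \mathcal T=\ker(AZ).$$
Then $Az=-r$, $\|A\|\le\sqrt3$, and $\sigma_{\min}(A)\ge1$. Partition $t\in\mathbb R^m$ as $(t_x,t_y,t_q)$, define $Jt=(t_x+t_y,\,t_q)$, and consider the system
$$t\in\mathcal T,\qquad Jt=b. \tag{7}$$
Substitution shows that (2) is the special case
$$b=\bigl(e+\sigma\mu e/(xy),\,1\bigr),\qquad u=x(t_x-e),\qquad v=y(t_y-e). \tag{8}$$

Let $\omega(z)=\max_i x_iy_i/\min_ix_iy_i$, and let $\Gamma(z)$ be the least number $\Gamma\ge1$ with $\|t\|\le\Gamma\|Jt\|$ on $\mathcal T$. Part (a) of the next lemma is a standard estimate; see [9].

**Lemma 2.2.** *Let Assumption 1 hold, and let $z>0$.*

(a) *If $t\in\mathcal T$ and $t_q=0$, then $\|t\|\le G\sqrt\omega\,\|Jt\|$. In particular, (7) has a unique solution for each $b$.*

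(b) *If $\bar t\in\mathcal T$ and $\bar t_q=1$, then $\Gamma\le3G\sqrt\omega\,\|\bar t\|$.*

*Proof.* Write $g=t_x+t_y$. In (a) we have $yt_y=M(xt_x)$. Since $4t_xt_y\le g^2$, (6) gives
$$\sum_i x_iy_i(t_x)_i(t_y)_i\ge-\kappa\sum_ix_iy_ig_i^2 .$$
Hence $\sum_i x_iy_i[(t_x)_i^2+(t_y)_i^2]\le G^2\sum_ix_iy_ig_i^2$, which proves the bound. Thus $J$ is injective on $\mathcal T$, and $\dim\mathcal T=n+1$.

For (b), take any $t\in\mathcal T$ and apply (a) to $t-t_q\bar t$. This gives
$$\|t\|\le|t_q|\|\bar t\|+G\sqrt\omega\,\bigl(\|g\|+\sqrt2|t_q|\|\bar t\|\bigr)\le3G\sqrt\omega\,\|\bar t\|\|Jt\|.\qquad∎$$

We now define the condition number. Sort the components of $z$ so that $z_1\ge\dots\ge z_m$, breaking ties in a fixed way, and permute the columns of $A$ and $J$ to match. A *layering* is a sequence $0=l_0<l_1<\dots<l_h=m$. Its $i$th layer is $\{k:l_{i-1}<k\le l_i\}$. Set
$$\Lambda=\max_i\frac{z_{l_{i-1}+1}}{z_{l_i}},\qquad \beta=\max\Bigl\{1,\max_i\|A_{[l_i]}^\dagger\|\Bigr\},\qquad \chi(z)=\min_{\text{layerings}}\Lambda\beta^2. \tag{9}$$
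The layerings with $m$ layers and with one layer show that
$$1\le\chi(z)\le\min\{\bar\chi,\ z_1/z_m\},\qquad \bar\chi=\max_S\|A_S^\dagger\|^2, \tag{10}$$
where $A_S$ ranges over the column submatrices of $A$. The constant $\bar\chi$ may be large, but it is finite for every problem and does not depend on $z$. Exact rank deficiency does not make it large.

Under the assumptions of [19], $\chi(z)$ is moderate near the solution. To see this, take the support of $(x^*,y^*,1)$ as the first layer and make the other layers singletons. Each $A_{[l_i]}$ then contains the optimal basis, so $\beta\le1+\sqrt2\|M_{BB}^{-1}\|$. Also, $\Lambda$ tends to the ratio of the largest and smallest positive components of $(x^*,y^*,1)$.

We close the section with the facts we need from rounding error analysis; see Higham [6, Theorem 8.5 and Sections 19.3, 19.6].

**Theorem 2.3.** *For matrices with at most $m$ rows and columns, and for $p(m)\mathbf u\le1$, the following hold.*

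(a) *If at most $m^2$ plane rotations or Householder reflections are generated and applied to $F$, the computed result is $Q^T(F+E)$ with $\|E\|\le p(m)\mathbf u\|F\|$. Here $Q$ is orthogonal and depends only on the transformations.*

(b) *Back substitution on a nonsingular triangular system $Rw=f$ yields $\hat w$ with $(R+E)\hat w=f$ and $\|E\|\le p(m)\mathbf u\|R\|$.*

(c) *Householder QR applied to a square system $Kt=f$ either yields $\hat t$ with $\|K\hat t-f\|\le p(m)\mathbf u\|K\|\|\hat t\|$, or breaks down with a singular triangular factor. In the second case $\sigma_{\min}(K)\le p(m)\mathbf u\|K\|$.*

## 3. Error Bounds for the Steps

Assumption 1 is in force throughout this section. Let $a^j$ be the $j$th column of $A$ after sorting, and let $\hat A$ be the stored version of $A$. The solver deletes columns in order of increasing weight. Whenever a deletion lowers the numerical rank, it inserts the new left null vector in place of the deleted column. (Appending null vectors is a known deflation device; see Li and Zeng [2].) The tolerance $\tau$, fixed in (12), depends only on $n$ and $\mathbf u$. The solver does not need to know a layering or $\chi$.

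**Algorithm S**

**given** floating-point vectors $z=(x,y,1)>0$ and $b$, sort as in Section 2 and set $C\leftarrow\hat A$, $P\leftarrow\emptyset$;

**for** $k=m,m-1,\dots,1$

1. find $w$ that minimizes $\|C^Tw-e_k\|$;
2. set column $k$ of $C$ to zero;
3. **if** $w\ne0$ and $w^k=w/\|w\|$ satisfies $\|C^Tw^k\|\le\tau$, **then** put $w^k$ in column $k$ of $C$ and add $k$ to $P$;

**end for**

form the matrix $U$, with rows indexed by $k\in P$, from
$$U_{kj}=0\quad(j<k),\qquad U_{kj}=(z_j/z_k)\,(w^k)^Ta^j\quad(j\ge k); \tag{11}$$
solve $Ut=0$, $Jt=b$ by Householder QR.

The least-squares problems are solved from a QR factorization of $C^T$ with a square orthogonal factor. This is computed once, and it is updated after each pass by the usual rank-one procedure [4, Section 12.5.1]. A pass costs $O(n^2)$ operations, so the total cost is $O(n^3)$.

In the analysis, $C$, $w$, and $w^k$ denote computed quantities. The matrix $U$ is defined exactly by (11) from the computed $w^k$ and the true $a^j$, and $K$ denotes $U$ stacked on $J$. A prime on a matrix means that column $k$ is set to zero. We first collect the rounding errors.

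**Lemma 3.1.** *There is a polynomial $p_0$ such that, if $\epsilon=p_0(n)\mathbf u\le1$, then $\|\hat A-A\|\le\epsilon$ and the following hold for any $\tau$.*

(a) *Suppose that $\sigma_{\min}(C)>\epsilon$ at the start of pass $k$. Then the pass can be completed, and*
$$\tilde C\tilde C^Tw=\alpha\tilde Ce_k\quad\text{for some }\alpha>0\text{ and some }\tilde C\text{ with }\|\tilde C-C\|\le\epsilon .$$
*If $w\neq 0$ and $\bar w$ is the exact value of $w/\|w\|$, then $\|w^k-\bar w\|\le\epsilon$. The number compared with $\tau$ is within $\epsilon$ of both $\|C'^Tw^k\|$ and $\|C'^T\bar w\|$.*

(b) *Suppose that the loop ends with $|P|=n$. Then the algorithm either returns $\hat t$ with $\|K\hat t-(0,b)\|\le\epsilon\|\hat t\|$, or breaks down with $\sigma_{\min}(K)\le\epsilon$.*

*Proof.* The columns of $C$ have norm at most $2$, and $z_j/z_k\le1$ in (11). Hence $C$ and $K$ have norm at most $p(n)$, and $K$ is formed with error at most $p(n)\mathbf u$. All claims except the existence of $w$ and $\tilde C$ now follow from Theorem 2.3(c) and the usual bounds for inner products.

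Let $\hat Q,\hat R$ be the current computed factors. Let $Q$ be the product of the corresponding exact transformations in Theorem 2.3(a), and put
$$\eta_1=\|\hat Q-Q\|,\qquad \eta_2=\|Q\hat R-C^T\|.$$
Initially both are at most $p(n)\mathbf u$. Pass $k$ adds $e_kd^T$ to $C^T$, where $\|d\|\le4$. With $f=\hat Q^Te_k$ we have $\|Qf-e_k\|\le\eta_1$, so the new $C^T$ is within $\eta_2+4\eta_1$ of $Q(\hat R+fd^T)$.

The update rotates $f$ to a multiple of $e_1$, applies the same rotations to $\hat R$, adds a multiple of $d^T$ to the first row, and restores triangular form by a second sweep of rotations. Both sweeps are accumulated in $\hat Q$. By Theorem 2.3(a), as long as $\eta_1,\eta_2\le1$, the update increases $\eta_1$ by at most $p(n)\mathbf u$ and $\eta_2$ by at most $4\eta_1+p(n)\mathbf u$. There are $m$ passes, so both remain bounded by $p(n)\mathbf u$.

If $\sigma_{\min}(C)>\eta_2$, then $\hat R$ has full column rank. By Theorem 2.3(b), the computed $w$ minimizes $\|(\hat R+E)w-f\|$ for some $E$ with $\|E\|\le p(n)\mathbf u$. Choose a rotation $\Theta$ with $\Theta Qf=\|f\|e_k$ and $\|\Theta-I\|\le2\eta_1$. The normal equations give the claim, with $\tilde C^T=\Theta Q(\hat R+E)$ and $\alpha=\|f\|$. ∎

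We now fix
$$\tau=8m^2\epsilon,\qquad \delta=11\,m\tau\chi(z), \tag{12}$$
so that $\delta=p(n)\chi(z)\mathbf u$. The next lemma shows that the loop always finds a nearly orthonormal basis in which $A$ is nearly in echelon form. It requires no gap in any singular values.

**Lemma 3.2.** *If $m\tau\le1/11$, the loop is completed with $|P|=n$. With $W=[w^k]_{k\in P}$, we have*
$$\|W^TW-I\|\le2n\tau,\qquad \|A_{[k-1]}^Tw^k\|\le2\tau\quad(k\in P), \tag{13}$$
$$|\{k\in P:k>l\}|\ge n-\operatorname{rank}A_{[l]}\quad(0\le l\le m). \tag{14}$$

*Proof.* Let $\psi(s)=(s^{-2}+4\tau^{-2})^{-1/2}$ for $s>0$. This function is increasing, has Lipschitz constant $1$, and satisfies $\psi(s)\le s$. We claim that if a pass starts with $\sigma_{\min}(C)\ge s$, where $\epsilon<s\le1$, then it ends with
$$\sigma_{\min}(C)\ge\psi(s)-3\epsilon. \tag{15}$$

Take $\tilde C$ from Lemma 3.1 and put $c=\tilde Ce_k$. If $w=0$, then $c=0$ and $\tilde C'=\tilde C$, and (15) follows.

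Otherwise $\alpha c^Tw=\|\tilde C^Tw\|^2>0$. Every $\xi\in\mathbb R^n$ can therefore be written as $\xi=\xi^0+\theta\bar w$ with $c^T\xi^0=0$. Then $\tilde C'^T\xi^0=\tilde C^T\xi^0$. This vector is orthogonal to $\tilde C'^T\bar w$, because $\tilde C\tilde C^T\bar w$ is a multiple of $c$. Hence
$$\|\tilde C'^T\xi\|^2\ge(s-\epsilon)^2\|\xi^0\|^2+\theta^2\|\tilde C'^T\bar w\|^2. \tag{16}$$

If the test fails, then $\|\tilde C'^T\bar w\|\ge\tau-2\epsilon\ge\tau/2$. By (16) and the Cauchy–Schwarz inequality,
$$\|\xi\|\le\|\xi^0\|+|\theta|\le\|\tilde C'^T\xi\|/\psi(s-\epsilon),$$
which implies (15).

If the test succeeds, we combine (16) with $\|\xi\|^2\le\|\xi^0\|^2+(\bar w^T\xi)^2$ to get $\sigma_{\min}(\tilde C'+\bar we_k^T)\ge s-\epsilon$. The new $C$ is within $2\epsilon$ of this matrix, so (15) holds again.

Initially $\sigma_{\min}(C)\ge1\ge\tau/2$. By (15) and induction, after $j\le m$ passes we have
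$$\sigma_{\min}(C)\ge\frac{\tau}{2\sqrt{j+1}}-3j\epsilon>\epsilon .$$
After $m-l$ passes, $C$ consists of $\hat A_{[l]}$, the vectors $w^k$ with $k\in P$ and $k>l$, and zero columns. It keeps rank $n$ when $\hat A_{[l]}$ is replaced by $A_{[l]}$. This proves (14), and the case $l=0$ gives $|P|\ge n$.

For $k\in P$, we had $\|C'^Tw^k\|\le\tau+\epsilon$ in pass $k$. This gives the second bound in (13). Together with $\|w^k-\bar w\|\le\epsilon$, it also shows that all entries of $W^TW-I$ are at most $2\tau$ in magnitude. Since $2m\tau<1$, the columns of $W$ are independent. Thus $|P|=n$, and the first bound in (13) follows. ∎

The entries discarded in (11) are small before scaling, but they would be multiplied by arbitrarily large ratios $z_j/z_k$. We show next that $U$ nevertheless determines the right subspace.

**Lemma 3.3.** *If $\delta\le1$ and $\|Ut\|\le\tau\|t\|$, then $\operatorname{dist}(t,\mathcal T)\le7m\tau\chi(z)\|t\|$.*

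*Proof.* Take a layering that attains the minimum in (9), so that $m\tau\beta\le1/11$. Let $\Pi_i$ be the orthogonal projector onto the range of $A_{[l_i]}$, with $\Pi_0=0$. Then
$$\|\Pi_i\xi\|\le\beta\|A_{[l_i]}^T\xi\|\qquad\text{for all }\xi. \tag{17}$$
For $k\in P$ in layer $i$, define
$$\tilde w^k=(I-\Pi_{i-1})w^k,\qquad \zeta_k=z_{l_i},\qquad V_{k\cdot}=(\tilde w^k)^TAZ/\zeta_k .$$
By (13) and (17), $\|\tilde w^k-w^k\|\le2\beta\tau$. Hence $\tilde W=[\tilde w^k]_{k\in P}$ satisfies
$$\sigma_{\min}(\tilde W)\ge1-2n\tau-2\sqrt n\beta\tau\ge1/2.$$
In particular, $\ker V=\mathcal T$.

We first compare $V_{k\cdot}$ with $(z_k/\zeta_k)U_{k\cdot}$. Both rows vanish in columns $j\le l_{i-1}$. In a later column $j$, their difference is
$$\frac{z_j}{\zeta_k}\Bigl[(\tilde w^k-w^k)^Ta^j+\mathbf 1_{\{j<k\}}(w^k)^Ta^j\Bigr],$$
and $z_j/\zeta_k\le\Lambda$. By (13), the difference of the rows has norm at most $\Lambda(2\sqrt3\beta\tau+2\tau)\le6\Lambda\beta\tau$. Therefore
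$$\|Vt\|\le\Lambda\|Ut\|+6\sqrt n\Lambda\beta\tau\|t\|\le7\sqrt n\Lambda\beta\tau\|t\|. \tag{18}$$

It remains to bound $\sigma_{\min}(V)$ from below. The vectors $\tilde w^k$ with $k>l_i$ are independent and lie in $\ker\Pi_i$. By (14), they span it. Given $c=(c_k)_{k\in P}$, let $\xi=\sum_kc_k\tilde w^k/\zeta_k$. For any $k\in P$ in layer $i$,
$$\|\Pi_i\xi\|=\operatorname{dist}(\xi,\ker\Pi_i)\ge\sigma_{\min}(\tilde W)\,|c_k|/\zeta_k .$$
Using (17), we find that
$$\|V^Tc\|=\|ZA^T\xi\|\ge\zeta_k\|A_{[l_i]}^T\xi\|\ge|c_k|/(2\beta).$$
Thus $\sigma_{\min}(V)\ge1/(2\sqrt n\beta)$. With (18), this gives $\operatorname{dist}(t,\mathcal T)\le14n\tau\Lambda\beta^2\|t\|$. ∎

We can now bound the error in the solution of (7), for any positive iterate and any right-hand side.

**Theorem 3.4.** *Let Assumption 1 hold, let $\delta\le1$, and let $t$ solve (7).*

(a) *If Algorithm S returns $\hat t$, there is $\tilde t\in\mathcal T$ with $\|\tilde t-\hat t\|\le\delta\|\hat t\|$ and $\|J\tilde t-b\|\le\delta\|\hat t\|$.*

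(b) *If $\Gamma\delta\le1/4$, the algorithm does not break down, and $\|\hat t-t\|\le4\Gamma\delta\|t\|\le4\Gamma^2\delta\|b\|$.*

*Proof.* Consider any vector $\hat t$ with $\|K\hat t-(0,b)\|\le\epsilon\|\hat t\|$, and let $\tilde t$ be its projection onto $\mathcal T$. Lemma 3.3 gives $\|\tilde t-\hat t\|\le7m\tau\chi\|\hat t\|$. Since $\|J\|=\sqrt2$,
$$\|J\tilde t-b\|\le(\epsilon+7\sqrt2\,m\tau\chi)\|\hat t\|\le\delta\|\hat t\|.$$
In view of Lemma 3.1(b), this proves (a).

Because $\tilde t-t\in\mathcal T$, we also have $\|\hat t-t\|\le2\Gamma\delta\|\hat t\|$. If $\Gamma\delta\le1/4$, it follows that $\|\hat t\|\le2\|t\|$, and the bound in (b) holds. A breakdown would supply a nonzero $\hat t$ of the kind just considered for $b=0$. But then $t=0$, contradicting $\|\hat t\|\le2\|t\|$. ∎

Our main result follows.

**Theorem 3.5.** *There is a polynomial $p_1$, independent of the problem, with the following property. Let Assumptions 1 and 2 hold, let $\sigma\in[0,1]$, and suppose that*
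$$\mathcal E:=p_1(n)\,(1+\kappa)\,\gamma^{-2}\,\chi(z)\,\mathbf u\le1 .$$
*Then Algorithm S and (8) produce, in $O(n^3)$ operations, a step $(\hat u,\hat v)$ with*
$$|\hat u_i-u_i|\le\mathcal E\,x_i,\qquad|\hat v_i-v_i|\le\mathcal E\,y_i,\qquad i=1,\dots,n,$$
*where $(u,v)$ is the exact solution of (2). Since $\chi(z)\le\bar\chi$, the bound is uniform in $\mu>0$.*

*Proof.* We have $\omega\le n/\gamma$. The vector $\bar t=(\bar x/x,\bar y/y,1)$ lies in $\mathcal T$ and has norm at most $2(n+1)\sqrt m$. Lemma 2.2(b) gives $\Gamma^2\le p(n)(1+\kappa)/\gamma$, so $\Gamma\delta\le1/4$ for a suitable $p_1$.

The vector $b$ in (8) has norm at most $2\sqrt{n+1}/\gamma$. It is formed without subtraction, so its computed value satisfies $\|\hat b-b\|\le p(n)\mathbf u\|b\|$. By Theorem 3.4(b),
$$\|\hat t-t\|\le4\Gamma^2\delta\|\hat b\|+\Gamma\|\hat b-b\|\le p(n)(1+\kappa)\gamma^{-2}\chi(z)\mathbf u .$$
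Recovery of the step from (8) adds at most $3\mathbf u(1+\|\hat t\|)$ to the errors in $\hat u_i/x_i$ and $\hat v_i/y_i$. Since $\|\hat t\|\le2\Gamma\|\hat b\|$, this term obeys a bound of the same form. ∎

The fast-step analysis of [19] rests on its estimate (37) for the pairwise products. For $\sigma=0$, we can now prove such an estimate when $M_{BB}$ is singular.

**Corollary 3.6.** *Let $(x^*,y^*)$ be a strictly complementary solution, not necessarily unique. Suppose that the hypotheses of Theorem 3.5 hold with $\sigma=0$ and with $(x,y)$ sufficiently close to $(x^*,y^*)$. Then, for all $i$ and all $\alpha\in[0,1]$,*
$$(x_i+\alpha\hat u_i)(y_i+\alpha\hat v_i)=x_iy_i\bigl[1-\alpha+\alpha\,O(\mu+\|r\|+\mathbf u)\bigr].$$
*The implied constant depends only on $M$, $q$, $\kappa$, $\gamma$, and $(x^*,y^*)$.*

*Proof.* Let $L$ and $S$ index the positive and zero components of $(x^*,y^*)$, and write $z^*=(x^*,y^*,1)$ and $\varrho=\mu+\|r\|$. Then $z_S=O(\mu)$, so
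$$A_L(z_L-z_L^*)=-r-A_Sz_S=O(\varrho).$$
Define $\bar t$ by $\bar t_S=0$, $\bar t_q=1$, and $\bar t_L=e-[A_L^\dagger A_L(z_L-z_L^*)]/z_L$. Then $\bar t\in\mathcal T$ and $J\bar t=b+O(\varrho)$. Lemma 2.2(a) gives $t=\bar t+O(\varrho)$. By Theorem 3.5, one of $\hat u_i/x_i$ and $\hat v_i/y_i$ is $O(\varrho+\mathbf u)$, and the other is $-1+O(\varrho+\mathbf u)$. The result follows by multiplication. ∎

## 4. Effect of Roundoff Error on Convergence

We now use Algorithm S in a method that, like the one in [19], tries a fast step and falls back on a safe one. Its fast step estimates the optimal partition and extrapolates along the path. In exact arithmetic, partition estimates were used for degenerate problems by Mizuno [11], and high-order convergence for degenerate sufficient problems is known [12]. Our concern is what can be guaranteed in fixed precision.

Throughout this section, Assumption 1 holds and (1) has a solution, which we write as $z^*=(x^*,y^*,1)$. Choose any floating-point number $\rho>0$, and set
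$$z^0=(\rho e,\rho e,1),\quad\mu_0=\rho^2,\quad D=\max\{1,\|(x^*,y^*)\|_\infty/\rho\},\quad H=3(1+4\kappa)nD .$$
Note that $n$, $G$, and $D$ are all at most $H$. For $\nu\in(0,1]$, the point $z(\nu)=(x(\nu),y(\nu),1)>0$ of the infeasible central path is defined by
$$Az(\nu)=\nu Az^0,\qquad x(\nu)y(\nu)=\nu\mu_0e. \tag{19}$$
A $P_*(\kappa)$ problem with a strictly positive feasible pair has exactly one central point for each positive value of the products [9]. The positive vector $(1-\nu)z^*+\nu z^0$ satisfies the linear equations in (19), so $z(\nu)$ exists and is unique.

Part (b) of the next lemma is contained in the analyticity results of Stoer and Wechs [14]. We include a short proof.

**Lemma 4.1.**

(a) *$\|\nu z^0/z(\nu)\|\le H$ and $\|z^*/z(\nu)\|\le DH$ for all $\nu\in(0,1]$.*

(b) *There are exponents $\pi_j\in\{0,\frac12,1\}$ such that $z_j(\nu)/\nu^{\pi_j}$ has a finite positive limit as $\nu\downarrow0$. The point $z^\infty=\lim_{\nu\downarrow0}z(\nu)$ is a solution whose support contains that of every solution.*

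*Proof.* Write $z=z(\nu)$ and $\bar z=(1-\nu)z^*+\nu z^0$. Apply (6) to $x-\bar x$, and use $(x_i-\bar x_i)(y_i-\bar y_i)\le x_iy_i+\bar x_i\bar y_i$. Since $\bar x^T\bar y\le nD\nu\mu_0$, we obtain
$$x^T\bar y+y^T\bar x\le(1+4\kappa)(x^Ty+\bar x^T\bar y)\le2(1+4\kappa)nD\nu\mu_0 .$$
Division by $\nu\mu_0=x_iy_i$ yields $\|\bar z/z\|_1\le H$. Part (a) follows, because $\nu z^0\le\bar z$ and $z^*\le D\bar z$.

By (a) and (19), the components of $x(\nu)$ and $y(\nu)$ lie in $[\nu\rho/H,\,H\rho]$. Suppose that one member of a pair $(x_i,y_i)$ is positive at some solution. By (a), applied to that solution, it is bounded away from zero along the path. Its partner then has exact order $\nu$.

For the remaining pairs we use Robinson's error bound [13]: the distance from $x$ to the solution set is at most a constant times $\|\min(x,Mx+q)\|$ whenever this residual is small enough. On the path the residual is $O(\sqrt\nu)$. Both members of the pair are therefore $O(\sqrt\nu)$, and by (19) both have exact order $\sqrt\nu$. Finally, the ratios $z_j(\nu)/\nu^{\pi_j}$ are semialgebraic and hence monotone near zero, so they converge. ∎

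For $z=(x,y,1)>0$, the Newton step for (19) leads to $z(e+s)$, where $s=s(z,\nu)$ solves
$$AZ(e+s)=\nu Az^0,\qquad Js=\bigl(\nu\mu_0e/(xy)-e,\,0\bigr).$$
We compute it from (7) by setting
$$f=e-\nu z^0/z,\qquad b=Jf+\bigl(\nu\mu_0e/(xy)-e,\,0\bigr),\qquad s=t-f. \tag{20}$$
Distance to the path is measured in the relative sense, by $d(z,\nu)=\|z(\nu)/z-e\|$.

**Lemma 4.2.** *Let $\omega(z)\le4$, $a=z(\nu)/z-e$, and $s=s(z,\nu)$.*

(a) *$\|s-a\|\le G\|a\|^2$.*

(b) *If $\|s\|\le1/(4G)$, then $\|a\|\le2\|s\|$.*

(c) *If $\|a\|\le1/10$ and $0<\theta<1$, then $\|s(z,(1-\theta)\nu)-s\|\le6GDH\theta$.*

*Proof.* Let $\Phi(g)$ solve (7) with $b=(g,0)$. By Lemma 2.2(a), $\|\Phi(g)\|\le2G\|g\|$. The equations (19) are equivalent to
$$a=s-\Phi(a_xa_y). \tag{21}$$
Since $\|a_xa_y\|\le\|a\|^2/2$, part (a) follows.

Under the hypothesis of (b), the right-hand side of (21), as a function of $a$, maps the ball of radius $2\|s\|\le1/2$ into itself. Brouwer's theorem gives a fixed point in this ball. The fixed point corresponds to a positive solution of (19), which must be $z(\nu)$.

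For (c), let $g=\nu(z^0-z^*)/z$. Since $|z^0-z^*|\le Dz^0$, Lemma 4.1(a) gives $\|g\|\le1.1DH$. Using $Az^*=0$ and $g_q=0$, we find that
$$s(z,(1-\theta)\nu)-s=-\theta g+\theta\,\Phi\bigl(g_x+g_y-\nu\mu_0e/(xy)\bigr).$$
The argument of $\Phi$ has norm at most $1.56DH+1.21\sqrt n\le2DH$, and (c) follows. ∎

Set $\lambda=1/(100G)$, so that the method needs an upper bound on $\kappa$ but no other information about the problem. A *trial* at $(z',\nu')$ computes an approximation $\hat s$ to $s(z',\nu')$ by (20) and Algorithm S. It *succeeds* if there is no breakdown and the computed value of $\|\hat s\|$ is at most $\lambda$. A successful trial ends iteration $k$, with
$$x^{k+1}=x'(e+\hat s_x),\qquad y^{k+1}=y'(e+\hat s_y),\qquad\nu_{k+1}=\nu' .$$
All of these operations are performed in floating point.

**Algorithm PF**

**given** $z^0$, set $\nu_0=1$;

**for** $k=0,1,2,\dots$

1. let $\phi$ be the largest power of two with $\phi^2\le\nu_k/2$, and for each $i$ set
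$$(x_i',y_i')=\begin{cases}(x_i^k,\ \phi^2y_i^k)&\text{if }y_i^k\le\phi x_i^k,\\(\phi^2x_i^k,\ y_i^k)&\text{if }x_i^k\le\phi y_i^k,\\(\phi x_i^k,\ \phi y_i^k)&\text{otherwise;}\end{cases}$$
2. (fast step) make a trial at $(z',\phi^2\nu_k)$;
3. (safe step) **if** it fails, make trials at $(z^k,(1-\theta)\nu_k)$ for $\theta=\frac12,\frac14,\dots$ until one succeeds;

**end for**

Let $\chi_*$ be an upper bound for $\chi$ at the trial points. By (10), $\chi_*=\bar\chi$ is always admissible. We first show that the computed test can be trusted, even when the extrapolated point is far from the path.

**Lemma 4.3.** *There is a polynomial $p_2$, independent of the problem, with the following property. Suppose that*
$$\eta:=p_2(H)\,\chi_*\,\mathbf u\le\lambda/100 \tag{22}$$
*and that $d(z^k,\nu_k)\le\lambda/10$. Consider a trial at $(z',\nu')$ in iteration $k$, with $0<\nu'\le\nu_k$.*

(a) *If $\|s(z',\nu')\|\le\lambda/2$, the trial succeeds.*

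(b) *If the trial succeeds, then $z^{k+1}>0$ and*
$$d(z^{k+1},\nu_{k+1})\le d(z',\nu')/40+2\eta\le\lambda/10 .$$

*Proof.* For both kinds of trial,
$$\omega(z')=\omega(z^k)\le4,\qquad\frac{\nu'z^0}{z'}\le\frac{\nu_kz^0}{z^k},\qquad\frac{\nu'\mu_0e}{x'y'}\le\frac{\nu_k\mu_0e}{x^ky^k}\le2e .$$
By Lemma 4.1(a), the vectors $f$ and $b$ in (20) have norm at most $p(H)$ and are formed with error at most $p(H)\mathbf u$.

We claim that $\Gamma(z')\le p(H)$ under the hypothesis of either (a) or (b). If $d(z',\nu)\le1$ for some $\nu$, then $\|z^*/z'\|\le2DH$, and Lemma 2.2(b) with $\bar t=z^*/z'$ proves the claim. This covers all safe trials. By Lemma 4.2(b), it also covers case (a).

The remaining case is a successful fast trial. Here $\|\hat t\|\le p(H)$, because $\hat s$ and $f$ are bounded. The last component of $b$ is $1-\nu'\ge1/2$. For $p_2$ large enough, Theorem 3.4(a) gives $\tilde t\in\mathcal T$ with $\|\tilde t\|\le2\|\hat t\|$ and $\tilde t_q\ge1/4$. Lemma 2.2(b) with $\bar t=\tilde t/\tilde t_q$ proves the claim.

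Theorem 3.4(b) now applies. Write $s=s(z',\nu')$. For $p_2$ large enough, there is no breakdown, the computed norm is within $\eta$ of $\|s\|$, and the rounded update equals $z'(e+\tilde s)$ with $\|\tilde s-s\|\le\eta$. This proves (a).

In (b) we have $\|s\|\le1.01\lambda$, so $a=z(\nu')/z'-e$ satisfies $\|a\|\le2.02\lambda$ by Lemma 4.2(b). Since $\|\tilde s\|\le1.02\lambda<1$, the new point is positive. Lemma 4.2(a) gives
$$d(z^{k+1},\nu')=\Bigl\|\frac{a-\tilde s}{e+\tilde s}\Bigr\|\le\frac{G\|a\|^2+\eta}{1-1.02\lambda}\le\frac{\|a\|}{40}+2\eta\le\frac\lambda{10}.\qquad∎$$

We take $p_2(H)\ge5H^3$, as we may. The following theorem is our counterpart of [19, Theorem 4.5].

**Theorem 4.4.** *Suppose that Assumption 1 holds, that (1) has a solution, and that (22) is satisfied. Then Algorithm PF, run in fixed precision, generates an infinite bounded sequence with the following properties.*

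(i) *For all $k$, we have $d(z^k,\nu_k)\le\lambda/10$ and*
$$\mu_k\le1.01\Bigl(1-\frac{c}{(1+\kappa)^2nD^2}\Bigr)^k\mu_0,$$
*where $c>0$ is an absolute constant.*

(ii) *For all sufficiently large $k$, the fast step is taken and $\mu_{k+1}\le\mu_k^2/\mu_0$.*

(iii) *$\limsup_k d(z^k,\nu_k)\le3\eta$. Every accumulation point $\hat z$ satisfies*
$$|\hat z_j-z_j^\infty|\le4\eta\,z_j^\infty,\qquad j=1,\dots,m.$$
*In particular, $\hat z$ has exactly the support of the maximally complementary solution $z^\infty$.*

*Proof.* Write $d_k=d(z^k,\nu_k)$, so that $d_0=0$. Suppose that $d_k\le\lambda/10$, and put $\bar\theta=\lambda/(20GDH)$. By (22), $3\mathbf u\le\bar\theta/8$.

The rounded target in a safe trial is $\nu'=(1-\theta')\nu_k$, where $|\theta'-\theta|\le3\mathbf u$. When $\theta\in(\bar\theta/4,\bar\theta/2]$, we have $0<\theta'\le\bar\theta$, and Lemma 4.2(a),(c) give
$$\|s(z^k,\nu')\|\le0.11\lambda+0.3\lambda\le\lambda/2 .$$
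By Lemma 4.3(a), the iteration ends no later than this trial. A fast step at least halves $\nu_k$, so in all cases $\nu_{k+1}\le(1-\bar\theta/8)\nu_k$. Lemma 4.3(b) gives $d_{k+1}\le\lambda/10$, which completes the induction.

Since $d_k\le10^{-3}$, the iterates are bounded and $|\mu_k/(\nu_k\mu_0)-1|\le0.01$. Part (i) follows, because $\bar\theta^{-1}=6000(1+2\kappa)(1+4\kappa)nD^2$.

Now $\nu_k\to0$, and $\phi$ has exact order $\sqrt{\nu_k}$. By Lemma 4.1(b), each ratio $y_i^k/x_i^k$ has exact order $\nu_k$, $1$, or $1/\nu_k$. For large $k$, the fast trial point is therefore $z_j'=z_j^k(\nu'/\nu_k)^{\pi_j}$. The same lemma then gives
$$\frac{z_j(\nu')}{z_j'}=\frac{z_j(\nu_k)}{z_j^k}\,(1+o(1)),$$
so $d(z',\nu')\le d_k+o(1)$. By Lemmas 4.2(a) and 4.3(a), the fast trial succeeds for all large $k$. Then $\nu_{k+1}\le\nu_k^2/2$, which implies (ii).

Finally, Lemma 4.3(b) gives $d_{k+1}\le d_k/40+2\eta+o(1)$, so $\limsup d_k\le3\eta$. Taking limits in $|z_j(\nu_k)-z_j^k|\le d_kz_j^k$ yields $|z_j^\infty-\hat z_j|\le3\eta\hat z_j$, and (iii) follows. ∎

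Part (ii) should be read together with (i) and (iii). A tiny gap means little by itself, since $\|r^k\|$ is in general reduced only to $O(\mathbf u)$. Here every component of the iterate, including those that tend to zero, keeps a small relative error with respect to the exact path of the original problem.

## 5. Examples

We give two examples that can be checked by hand. We have not run numerical experiments, and we have not tried to optimize the polynomials in the bounds or to exploit sparsity.

The first example shows that Theorem 3.5 is false for elimination on (3). Let
$$M=\tfrac12\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad q=-\tfrac12e,\qquad x=\tfrac12e,\qquad y=2\mu e,\qquad\sigma=0,$$
with $\mu<1/4$. Assumption 2 holds with $\gamma=1$, and $(e/2,0)$ is a strictly complementary solution with $M_{BB}=M$ singular. The layering that separates $y$ from the other components gives $\chi(z)\le2$. Algorithm S therefore has componentwise error $O(\mathbf u)$, with an absolute constant, for all such $\mu$.

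The system (3) is $(M+4\mu I)u=0$. If $q$ is stored as $q+\mathbf u(1,-1)^T$, then even the exact solution of the stored system has error $\mathbf u/(4\mu)$ in each component. If the data are stored exactly and $\mu<\mathbf u/8$, rounding to nearest turns the coefficient matrix into $M$. Elimination then breaks down for every pivot order.

The second example shows that the exponents in (9) are optimal under Assumption 1(b). Let $h$ be a power of two with $\sqrt{\mathbf u}\le h\le1/2$, let $\zeta\in\{0,\mathbf u\}$, and take
$$M=\begin{bmatrix}0&h\\-h&\zeta\end{bmatrix},\qquad q=0,\qquad x=(h,1),\qquad y=(h,h^2),\qquad\sigma=0 .$$
Both problems are monotone, and Assumption 2 holds with $\gamma=1$ and $(\bar x,\bar y)=0$. Solving (7) gives
$$u_2/x_2=-\zeta/(2h^2+\zeta).$$
The two problems can have the same stored data. On one of them, any method must therefore make an error of at least $\mathbf u/(6h^2)$ in $u_2/x_2$.

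For both problems, a single layer gives $\Lambda=h^{-2}$ and $\beta=1$. The three layers of equal components give $\Lambda=1$ and $\beta\le h^{-1}$. Since $h$ and $\mathbf u/h^2$ can both be arbitrarily small, no solver satisfies Theorem 3.5 with a smaller exponent on either $\Lambda$ or $\beta$.
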